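# Global Minimum Cut with Noisy Evaluation Oracle: A Dimension-Free Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a global minimum cut of an unknown weighted graph on $n$ vertices from $T$ noisy cut evaluations, each of which is unbiased and lies in $[-1,1]$. In this model, minimum $s$–$t$ cut inherits the $\Omega(\min\{1,n/\sqrt T\})$ error bound that Ito proved for submodular minimization. We show that the global problem does not pay for the dimension: a polynomial-time algorithm attains expected additive error $O(\min\{1/n,\ \mathrm{polylog}(T)/\sqrt T\})$. Up to logarithmic factors, finding the best cut therefore costs no more than evaluating one cut. The same bound holds for hypergraphs of fixed rank and, more generally, for symmetric functions that are sums of submodular terms of fixed arity. We prove a lower bound that matches it up to logarithmic factors, even under multiple-point feedback. We also show that a polynomial dependence on $n$ returns if the queries are non-adaptive or the arity is unrestricted.

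## 1 Introduction

*Global minimum cut* is a basic problem in clustering, segmentation and network reliability. Let $V=[n]$, and call a set $X$ with $\emptyset\ne X\subsetneq V$ a *cut*. The task is to minimize, over all cuts, a function $f:2^V\to\mathbb R$ that is *symmetric* and *submodular*:

$$f(X)=f(V\setminus X),\qquad f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y).$$

The standard example is the total weight of the edges or hyperedges separated by $X$.

With exact values of $f$, Queyranne's algorithm [20] solves the problem in $O(n^3)$ evaluations, and $\tilde O(n)$ evaluations suffice for weighted graphs [17]. When values come from experiments or simulations, however, only noisy measurements are available. Ito [10] formalized this situation for general submodular function minimization (SFM). He gave an algorithm with error $O(n^{3/2}/\sqrt T)$ and a lower bound of $\Omega(\min\{1,n/\sqrt T\})$, and concluded that noise makes SFM intrinsically harder.

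His hard instances can be written as minimum $s$–$t$ cut problems, so restricting attention to graphs does not remove the obstacle. One might expect a similar obstacle for global cuts. There are exponentially many candidates and $\binom n2$ unknown weights, and every one of these weights may be too small to detect.

We show that no such obstacle exists. For graphs, and for symmetric sums of submodular terms that each involve at most a fixed number $r$ of elements, the minimax error is

$$\tilde\Theta\bigl(\min\{1/n,\ 1/\sqrt T\}\bigr),$$

where the tilde hides powers of $\log T$. The term $1/n$ comes from the normalization: when $|f|\le1$, a random singleton is within $O(1/n)$ of the optimum. The substance of the result is the range $T\gg n^2$. There, the best earlier bound we know for graphs is $O(n^{3/2}/\sqrt T)$. Remark 1 treats functions whose range is much larger than the noise. Table 1 summarizes the results.

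Table 1: Additive error with single-point feedback and answers in $[-1,1]$.

| Problem | Upper bound | Lower bound |
|---|---|---|
| SFM; $s$–$t$ cut in graphs | $O(n^{3/2}/\sqrt T)$ [10] | $\Omega(\min\{1,n/\sqrt T\})$ [10], Theorem 2(c) |
| Global cut in graphs, non-adaptive | $O(n^{3/2}/\sqrt T)$ (optimal design [15]) | $\Omega(\min\{1/n,\sqrt{n/T}\})$, **Theorem 2(b)** |
| Global cut in graphs, or fixed arity | $\tilde O(\min\{1/n,1/\sqrt T\})$, **Theorem 1** | $\Omega(\min\{1/n,1/\sqrt T\})$, **Theorem 2(a)** |
| Global cut, unrestricted arity | not treated here | $\Omega(\min\{1,\sqrt{n/T}\})$, **Theorem 2(d)** |

The algorithm starts from the observation that $O(1/\eta^2)$ queries estimate a whole Laplacian–vector product, with noise $\eta$ in each coordinate. Two ideas make polylogarithmically many such products sufficient.

The first is a noise-tolerant graph decomposition. We repeatedly diffuse a random vector, split the graph according to its values, and magnify what remains inside each piece. Magnification also amplifies the oracle noise exponentially. We therefore inject Gaussian noise that dominates the oracle noise in every direction and is amplified in the same way.

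The second idea turns these decompositions into a spanning tree that crosses a minimum cut only polylogarithmically often. Contracting the components of a growing forest would multiply the damage from earlier mistakes at every level. Instead we divide each component into blocks whose degrees are just above the noise level. Few blocks are split by the minimum cut, and they are light, so the mistakes only add up. Given the tree, a single non-adaptive experiment estimates all the remaining candidates at once.

## 2 Related Work

*Noisy and bandit SFM.* Hazan and Kale [8] introduced bandit submodular minimization. Ito [10] introduced the model used here, and Fokkema et al. [5] obtained regret bounds through bandit convex optimization. All three use the Lovász extension and have bounds polynomial in $n$. A graph cut function is also a linear model with $\binom n2$ parameters and fewer than $2^n$ actions, so optimal design [15, Chapters 21–22] gives error $O(n^{3/2}/\sqrt T)$. Van Doornmalen et al. [22] study the related problem of learning a low-degree polynomial uniformly over the cube. Our algorithm does not learn $f$ uniformly.

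*Exact cut queries.* Near-linear query bounds for global cuts in graphs are due to Rubinstein et al. [21], Mukhopadhyay and Nanongkai [17], and Apers et al. [1]. Auza and Lee [3] studied connectivity from exact matrix–vector products, and Fox and Woodruff [6] studied exact comparisons. Chekuri and Quanrud [4] reduced symmetric minimization to ordinary SFM with polylogarithmic overhead. Under noise, our results separate global and $s$–$t$ cuts in graphs by a factor $\tilde\Omega(n)$ in the error.

*Techniques.* We build on several known ideas.

- The use of a tree that crosses the minimum cut few times is due to Karger [11].
- Certifying expansion by a product of averaging operators comes from the cut-matching game [14], and heat diffusion was used for partitioning in [19].
- Decomposing the edges left over from the previous level resembles the construction of Li, Rao and Wang [16].
- Our edge-sampling argument is of the Karger–Klein–Tarjan type [12].
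- Amplifying a weak signal from noisy products underlies the noisy power method [7] and its bandit versions [9].
- Our last step is a bicriteria cut computation in the style of Armon and Zwick [2].

The new difficulty is to build the decomposition and the tree when no individual edge is observable.

## 3 Problem Setting

Let $n\ge2$, and fix an integer $r\ge2$. We say that $f$ has *arity* $r$ if

$$f(X)=\sum_{R\subseteq V,\ |R|\le r} f_R(X\cap R)$$

with every $f_R$ submodular. The terms, including which of them are nonzero, are unknown. Graph cut functions with nonnegative weights have arity 2. Cut functions of hypergraphs of rank $r$ have arity $r$.

The objective $f:2^V\to[-1,1]$ is symmetric. As in [10], we have independent random functions $\hat f_1,\dots,\hat f_T:2^V\to[-1,1]$ with $\mathbf E[\hat f_t(X)]=f(X)$. They need not be symmetric, submodular or identically distributed.

With *single-point feedback*, the algorithm adaptively chooses any $X_t\subseteq V$ and observes $\hat f_t(X_t)$. With *$k$-point feedback*, it evaluates $\hat f_t$ at $k$ sets. It is *non-adaptive* if it chooses all queries before seeing any answer. It finally outputs a cut $\hat X$, whose error is

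$$E_T=f(\hat X)-\min_{\emptyset\ne X\subsetneq V}f(X).$$

Constants in $O_r(\cdot)$ depend only on $r$.

## 4 Our Contribution

**Theorem 1.** *Fix $r\ge 2$. For symmetric functions of arity $r$ and $T\ge3$, there is an algorithm with single-point feedback such that*

$$\mathbf E[E_T]=O_r\left(\min\left\{\frac1n,\ \frac{(\ln T)^{17r}}{\sqrt T}\right\}\right).$$

*It issues its queries in $\mathrm{polylog}(T)$ batches. For fixed $r$, it uses a number of arithmetic operations polynomial in $n$ and $T$.*

The power of the logarithm is large, and we have not tried to reduce it. The next theorem shows that the rate is otherwise optimal and identifies the assumptions on which it depends.

**Theorem 2.** *Let $n\ge16$. In each of the following settings, every algorithm has at least the stated expected error on some instance. Parts (b)–(d) concern single-point feedback.*

*(a) Global cut in graphs, with $k$-point feedback for any $k$: $\Omega(\min\{1/n,1/\sqrt T\})$.*

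*(b) Global cut in graphs, with non-adaptive queries: $\Omega(\min\{1/n,\sqrt{n/T}\})$.*

*(c) Minimum $s$–$t$ cut in graphs: $\Omega(\min\{1,n/\sqrt T\})$.*

*(d) Global cut for arbitrary symmetric submodular functions: $\Omega(\min\{1,\sqrt{n/T}\})$.*

Parts (c) and (d) are reductions from known lower bounds.

## 5 Algorithm

All lemmas are proved in Appendix A.

### 5.1 Preliminary

**Normalization.** Since $f$ is symmetric, we may replace each term by $\frac12(f_R(Y)+f_R(R\setminus Y))$. We then replace $f$ by $(f-f(\emptyset))/2$, whose oracle is simulated by two calls. From now on $0\le f\le1$, and $f$ belongs to the cone $\mathcal S_r$ of sums of symmetric submodular terms that involve at most $r$ elements and vanish at $\emptyset$.

Fix an accuracy $\varepsilon\in(0,1/2]$ and put

$$\ell=\lceil C\ln(n/\varepsilon)\rceil,\qquad \tau=\ell^8,\qquad K=\ell^{14},$$

where $C$ is sufficiently large in terms of $r$.

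**The graph of a function.** For $g\in\mathcal S_r$, distinct $u,v$, and $Y\subseteq V\setminus\{u,v\}$, let

$$\Delta_{uv}g(Y)=g(Y+u)+g(Y+v)-g(Y)-g(Y+u+v)\ge0.$$

The *graph of $g$* has weights $w^g_{uv}=\frac12\mathbf E[\Delta_{uv}g(Y)]$, where $Y$ is uniform. Its cut function is denoted by $w^g(X)$. If $g$ is a graph cut function, this recovers the graph.

**Lemma 1.** *For $g\in\mathcal S_r$ and every $X$, we have $2^{2-r}g(X)\le w^g(X)\le (r^2/4)\,g(X)$.*

Write $w=w^f$, and let $W$ be its weight matrix, with zero diagonal. Averaging Lemma 1 over a uniformly random $X$ gives

$$\sum_{u<v}w_{uv}\le r^2/2.\tag{1}$$

**Intervals.** Given an order of $V$, the *dyadic intervals of level $j$* are consecutive groups of $2^j$ elements, the last possibly shorter, for $0\le j\le\lceil\log_2n\rceil$. Every interval is a disjoint union of at most $\ell$ dyadic intervals.

If $m$ edges of a tree cross a set $S$, then at most $2m$ consecutive pairs of its depth-first preorder are separated by $S$. Indeed, the paths joining consecutive vertices use each edge at most twice.

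### 5.2 Estimating Many Quantities at Once

A random vector $e$ is *$\eta$-small* if, conditionally on everything before the batch that produced it,

$$\mathbf E\exp\langle c,e\rangle\le\exp(\eta^2\|c\|_2^2/2)\quad\text{for all }c.$$

**Lemma 2.** *Let $\mathcal C$ and $\mathcal Q$ be partitions of $V$. Let $W'$ retain the edges of $W$ whose ends lie in different classes of $\mathcal C$ and in the same class of $\mathcal Q$, and let $L'$ be its Laplacian. Given disjoint sets $B_1,\dots,B_m$ and $x\in[-1,1]^V$, either of the vectors*

$$(\mathbf 1_{B_i}^\top W'\mathbf 1)_{i\le m},\qquad(\mathbf 1_{B_i}^\top L'x)_{i\le m}$$

*can be estimated with $\eta$-small error by one batch of $O_r(1+\eta^{-2})$ calls.*

### 5.3 Decomposition by Diffusion and Magnification

Let $\mathcal C$ be a partition of $V$, and let $U$ be a finer partition, whose classes we call *blocks*. Form a graph $G$ on $U$ by keeping the edges of $W$ between different classes of $\mathcal C$ and contracting each block. Write $d(u)$ for its degrees and $\mathrm{cut}_G$ for its cut function. Suppose that we know numbers $\beta\ge\varepsilon/K$ and $\mu_u$ such that

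$$\mu_u\ge\max\{d(u),\beta\},\qquad \mu(U):=\sum_{u\in U}\mu_u\le10r^2.\tag{2}$$

Put $D=\mathrm{diag}(\mu)$ and $\Sigma=(\beta/\tau)D^{-1}$. Algorithm 1 constructs successively finer partitions $\mathcal P_0,\dots,\mathcal P_\ell$ of $U$. Here $L_i$ is the Laplacian of the edges of $G$ that lie inside parts of $\mathcal P_{i-1}$.

---

**Algorithm 1** Decomposition

1. Set $\mathcal P_0=\{U\}$.
2. For $j=1,\dots,\ell$:
   - Run Sample$(j)$ afresh $\ell$ times, obtaining $x^1,\dots,x^\ell$.
   - Draw independent uniform shifts $\theta_1,\dots,\theta_\ell\in[0,1]$.
   - Obtain $\mathcal P_j$ by splitting each part of $\mathcal P_{j-1}$ according to the labels $(\lfloor x^a(u)+\theta_a\rfloor)_{a\le\ell}$.
3. Return $\mathcal P_\ell$.

**Sample$(j)$.** Start with $x=0$. For $i=1,\dots,j$, perform the following *pass*. Then return $x$.

1. In each part of $\mathcal P_{i-1}$, subtract from $x$ its value at a fixed block of that part.
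2. Repeat $\tau$ times: give up if $\|x\|_\infty>\ell$; otherwise compute an estimate $y$ of $L_ix$ with $\beta/(\tau\ell)$-small error, and set $x\leftarrow x-\frac12D^{-1}y$.
3. Draw an independent $\xi_i\sim N(0,\Sigma)$, and set $x\leftarrow2x+\xi_i$.

---

**Lemma 3.** *Algorithm 1 makes $O_r(\ell^{59}/\varepsilon^2)$ calls. Under (2), with probability $1-O(\ell^{-2})$ it returns a partition $\mathcal P$ with the following properties.*

*(i) The edges of $G$ between different parts have total weight at most $\mu(U)/80$.*

*(ii) For every $X\subseteq U$,*

$$\sum_{P\in\mathcal P}\min\{\mu(P\cap X),\mu(P\setminus X)\}\le4\ell^9\,\mathrm{cut}_G(X).$$

### 5.4 A Spanning Tree with Few Crossings

We next grow a forest on $V$. Its edges are auxiliary and need not have positive weight in $W$. The parameter $\Lambda\in[\varepsilon,r^2]$ is a guess of the minimum cut value of $w$.

---

**Algorithm 2** Tree construction

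Set $\beta=\Lambda/K$ and start with the edgeless forest. Repeat the following round until the forest is a spanning tree, and return that tree. Give up after $\ell$ rounds, or if Algorithm 1 gives up.

1. Let $\mathcal C$ consist of the $N$ components of the forest. Order $V$ by concatenating their depth-first preorders. For an interval $I$, let $d(I)$ be the sum, over $v\in I$, of the $W$-weight from $v$ to other components.
2. Estimate $d$ on each dyadic level by Lemma 2, with $\mathcal Q=\{V\}$ and $\eta=\beta/\ell^2$. Add these estimates to obtain $\hat d(I)$ for every interval $I$.
3. If a component $A$ has $\hat d(A)\le\Lambda+\beta$, return the cut $A$.
4. Start with singleton blocks. While two adjacent blocks of one component have a union $I$ with $\hat d(I)\le2\beta$, merge them. Let $U$ be the resulting set of blocks, and put $\mu_u=\max\{\hat d(u)+2\beta,\beta\}$.
5. Run Algorithm 1 to obtain $\mathcal P$.
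6. Repeat $N\ell^2$ times: draw a block $u$ with probability proportional to $\mu$, and then a block $v$ from the part containing $u$, again proportionally to $\mu$. Join the first vertices of $u$ and $v$ if they currently lie in different trees.

---

Put $\kappa=r^22^{r-2}$.

**Lemma 4.** *Algorithm 2 makes $O_r(\ell^{60}/\varepsilon^2)$ calls. Fix a cut $S$ with $w(S)\le\kappa\Lambda$. With probability at least $3/4$, the algorithm returns either a cut $A$ with $w(A)\le2\Lambda$, or a spanning tree with at most $K$ edges crossing $S$.*

In the second case, $S$ is a union of few intervals. The values of all such unions can be estimated together.

**Lemma 5.** *Given a spanning tree, one batch of $O_r(\ell^{31r+1}/\varepsilon^2)$ calls and polynomial time suffice to compute a cut $\hat X$ with the following guarantee. If a cut $S$ is crossed by at most $K$ tree edges, then $f(\hat X)\le f(S)+3\varepsilon$ with probability at least $3/4$.*

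### 5.5 Proof of Theorem 1

For every $\Lambda=2^i\varepsilon\le r^2$ with $i\ge0$, run Algorithm 2 independently $\ell$ times. Apply Lemma 5 to every tree returned. This gives at most $\ell^2$ candidate cuts, to which we add one arbitrary singleton. Evaluate each candidate $O(\ell/\varepsilon^2)$ times, and output the one with the smallest average. The number of calls is $O_r(\ell^{31r+3}/\varepsilon^2)$, and the number of batches is $\ell^{O(1)}$.

Let $S$ be a minimum cut of $f$, and let $\lambda$ be the minimum cut value of $w$. Consider the largest guess with $2\Lambda<\lambda$, or $\Lambda=\varepsilon$ if there is none. In both cases $\lambda\le4\Lambda$, so Lemma 1 gives

$$w(S)\le\frac{r^2}{4}f(S)\le\frac{r^2}{4}\,2^{r-2}\lambda\le\kappa\Lambda.$$

For this guess, a cut with $w(A)\le2\Lambda$ can exist only if $\Lambda=\varepsilon$, and then $f(A)\le2^{r-1}\varepsilon$. By Lemmas 4 and 5, each run therefore yields an $O_r(\varepsilon)$-optimal candidate with probability at least $1/2$. Repetition and Hoeffding's inequality show that the output is $O_r(\varepsilon)$-optimal with probability at least $1-\varepsilon$. Its expected error is thus $O_r(\varepsilon)$.

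Now set $\varepsilon=C'(\ln T)^{17r}/\sqrt T$, with $C'$ large in terms of $r$. If $\varepsilon<1/n$, then $n/\varepsilon\le T$, so $\ell=O_r(\ln T)$. Since $31r+3\le34r$, the algorithm uses at most $T$ calls. If $\varepsilon\ge1/n$, output a uniformly random singleton instead. By Lemma 1 and (1), its expected value is at most $2^{r-2}r^2/n$. ∎

**Remark 1 (large weights).** Suppose that $|f|\le M$ and $|\hat f_t-f|\le\sigma$, with known $\varepsilon\le\sigma\le M$. For fixed $r$, expected error $O_r(\varepsilon)$ is then attained with

$$(n^{O(r)}+\sigma^2/\varepsilon^2)\,\mathrm{polylog}(nM/\varepsilon)$$

calls. First estimate $f$ to accuracy $\sigma/(2n+2)^r$ on all sets of size at most $r$. Möbius inversion gives a polynomial $f_0$ of degree at most $r$ with $\|f-f_0\|_\infty\le\sigma$. Each of our estimators is linear in the answers, and is unbiased for a linear functional defined on all polynomials of degree at most $r$. Apply it to $\hat f_t-f_0$, which is bounded by $2\sigma$, and add the exact contribution of $f_0$. After rescaling, $M$ enters only through $\ell$.

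## 6 Lower Bound

### 6.1 Construction of Hard Instances

Let $\delta_{uv}(X)\in\{0,1\}$ indicate that $X$ separates $u$ and $v$.

**(a) A star.** For $\gamma\le1/(8n)$, let

$$\hat f_t=\frac{\delta_{1n}+\delta_{2n}}{4n}+\frac1{2n}\sum_{i=3}^{n-1}\delta_{in}+\frac{b_t}2(\delta_{1n}-\delta_{2n}).$$

The $b_t$ are independent signs with mean $2\gamma$ in one instance and $-2\gamma$ in the other.

**(b) Two hidden cliques.** Draw $\chi\in\{\pm1\}^n$ uniformly. Let $f_\chi$ be the cut function with weights $a(1+\chi_u\chi_v)$, where $a=\min\{n^{-2},1/(10\sqrt{nT})\}$. Answers are independent signs with mean $f_\chi(X)\in[0,1/2]$.

**(c) Parallel paths.** Take terminals $s,t$ and $m=n-2$ other vertices. Draw $S^*\subseteq[m]$ uniformly, and put $\gamma=\min\{1/6,m/\sqrt{8T}\}$. Each oracle chooses $i\in[m]$ uniformly and equals either $\delta_{si}$ or $\delta_{it}$. It chooses $\delta_{si}$ with probability $(1+\gamma)/2$ if $i\in S^*$, and with probability $(1-\gamma)/2$ otherwise.

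**(d) Independent singletons.** For $a\in[0,1]^n$, put $f_a(\emptyset)=f_a(V)=-1$ and $f_a(\{v\})=f_a(V\setminus\{v\})=a_v$. Put $f_a=1$ on all other sets.

### 6.2 Proof of Theorem 2

**(a)** Both mean functions are cut functions of a star with positive weights. Up to complementation, their unique minimum cuts are $\{2\}$ and $\{1\}$, and every other cut has error at least $2\gamma$. Even full observation of $\hat f_t$ reveals only $b_t$, so the two transcript laws have KL divergence $O(T\gamma^2)$. Take $\gamma=c\min\{1/n,1/\sqrt T\}$ for a small constant $c$. By Pinsker's inequality, the algorithm fails with constant probability on one of the instances.

**(b)** Let $f_0\le1/4$ be the cut function of the complete graph with weights $a$. If $z$ is the sign vector of $X$, then

$$f_\chi(X)-f_0(X)=\frac a4\bigl(\langle\chi,\mathbf 1\rangle^2-\langle\chi,z\rangle^2\bigr).$$

For fixed $z$ we have $\mathbf E\langle\chi,z\rangle^4\le3n^2$, so this difference has second moment at most $3a^2n^2/8$. The KL divergence between signs with means $p$ and $q$ is at most $(p-q)^2/(1-q^2)$.

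Condition on the algorithm's randomness, which fixes all the queries. The mutual information between $\chi$ and the answers is then at most $Ta^2n^2\le n/100$. By Fano's inequality, the output equals $\pm\chi$ with probability at most $1/4$. By Chebyshev's inequality, both cliques have at least $n/4$ vertices with probability at least $3/4$. In that case the optimum is zero, while every cut other than $\pm\chi$ splits a clique and has value at least $2a(n/4-1)$. The expected error is $\Omega(an)$.

**(c)** On sets containing $s$ but not $t$, the function $2\hat f-1$ has the distribution $F(S^*,\gamma)$ of [10, Section 6.1]. Lemmas 3 and 4 of [10], with $k=1$, show that every single-point algorithm has expected error at least $\gamma/2$ when its answers have this law. A query containing $t$ but not $s$ can be complemented. On any other query $\delta_{si}=\delta_{it}$, so the answer can be simulated without knowing $S^*$. The expected $s$–$t$ cut error is therefore at least $\gamma/4$.

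**(d)** The function $f_a$ is symmetric. To check submodularity, take incomparable $X$ and $Y$. If one of them is a singleton or the complement of a singleton, then $X\cap Y=\emptyset$ or $X\cup Y=V$. Hence $f_a(X\cap Y)+f_a(X\cup Y)\le0\le f_a(X)+f_a(Y)$. Otherwise $f_a(X)+f_a(Y)=2$, and the inequality is immediate.

A query to $f_a$ can be simulated by at most one pull of an $n$-armed bandit with mean losses $a_v$. The minimax simple regret of that problem is $\Omega(\min\{1,\sqrt{n/T}\})$ [15, Chapter 33]. ∎

## 7 Conclusion and Open Questions

For graphs, and for symmetric submodular functions of fixed arity, we have determined the minimax error of noisy global minimum cut up to logarithmic factors. In contrast to minimum $s$–$t$ cut, the error does not grow with the dimension, and adaptivity is necessary to achieve this.

Our bound depends exponentially on $r$. We leave open whether a polynomial dependence is possible, and whether $\tilde O(\sqrt{n/T})$ is attainable for all symmetric submodular functions and all $T$. The correct logarithmic factor is open even for graphs.

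## References

[1] S. Apers, Y. Efron, P. Gawrychowski, T. Lee, S. Mukhopadhyay, D. Nanongkai. Cut query algorithms with star contraction. FOCS, 2022.

[2] A. Armon, U. Zwick. Multicriteria global minimum cuts. *Algorithmica*, 2006.

[3] A. Auza, T. Lee. On the query complexity of connectivity with global queries. Preprint, 2021.

[4] C. Chekuri, K. Quanrud. Isolating cuts, (bi-)submodularity, and faster algorithms for global connectivity problems. arXiv:2103.12908.

[5] H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. arXiv:2406.06506.

[6] J. Fox, D. Woodruff. Symmetric submodular minimization from comparisons. arXiv:2610.10518.

[7] M. Hardt, E. Price. The noisy power method: A meta algorithm with applications. NIPS, 2014.

[8] E. Hazan, S. Kale. Online submodular minimization. *JMLR*, 2012.

[9] B. Huang et al. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.

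[10] S. Ito. Submodular function minimization with noisy evaluation oracle. NeurIPS, 2019.

[11] D. Karger. Minimum cuts in near-linear time. *JACM*, 2000.

[12] D. Karger, P. Klein, R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *JACM*, 1995.

[13] D. Karger, C. Stein. A new approach to the minimum cut problem. *JACM*, 1996.

[14] R. Khandekar, S. Rao, U. Vazirani. Graph partitioning using single commodity flows. *JACM*, 2009.

[15] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[16] J. Li, S. Rao, D. Wang. Congestion-approximators from the bottom up. SODA, 2025.

[17] S. Mukhopadhyay, D. Nanongkai. Weighted min-cut: Sequential, cut-query, and streaming algorithms. STOC, 2020.

[18] H. Nagamochi, K. Nishimura, T. Ibaraki. Computing all small cuts in an undirected network. *SIAM J. Discrete Math.*, 1997.

[19] L. Orecchia, S. Sachdeva, N. Vishnoi. Approximating the exponential, the Lanczos method and an $\tilde O(m)$-time spectral algorithm for balanced separator. STOC, 2012.

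[20] M. Queyranne. Minimizing symmetric submodular functions. *Math. Programming*, 1998.

[21] A. Rubinstein, T. Schramm, S. M. Weinberg. Computing exact minimum cuts without knowing the graph. ITCS, 2018.

[22] J. van Doornmalen, M. Molina, V. Verdugo, J. Verschae. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319.

## A Proof of Lemmas

We call an event *negligible* if its probability is at most $n^{O_r(1)}\ell^{O_r(1)}e^{-\Omega(\ell)}$. For large $C$, this is at most $\ell^{-2}$.

### A.1 Proof of Lemma 1

By linearity, assume that $g$ is a single term, and restrict the ground set to its support $R$. Order $X$ and $R\setminus X$ arbitrarily. For $u\in X$ and $v\notin X$, let $Y_{uv}$ consist of the predecessors of $u$ in $X$ and the predecessors of $v$ in $R\setminus X$. Telescoping in both orders gives

$$\sum_{u\in X,\ v\notin X}\Delta_{uv}g(Y_{uv})=g(X)+g(R\setminus X)-g(\emptyset)-g(R)=2g(X).$$

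Each $Y_{uv}$ has probability at least $2^{2-r}$ under the uniform distribution, and all second differences are nonnegative. Thus $w^g_{uv}\ge2^{1-r}\Delta_{uv}g(Y_{uv})$, and summing proves the lower bound.

Conversely, for $u\in X$ and $v\notin X$, every $Y\subseteq R\setminus\{u,v\}$ equals $Y_{uv}$ for some choice of orders. Hence $\Delta_{uv}g(Y)\le2g(X)$ and $w^g_{uv}\le g(X)$. There are at most $r^2/4$ separated pairs. ∎

### A.2 Proof of Lemma 2

For $y\in[-1,1]^V$, let $F(y)$ be the expectation of $f$ at a set that contains each $u$ independently with probability $(1+y_u)/2$. One call gives a bounded unbiased estimate of $F(y)$.

The polynomial $F$ has degree at most $r$, and its coefficient of $y_uy_v$ is $-w_{uv}/2$. The coefficient of $\theta^2$ in $F(\theta y)$ is therefore $-\frac14y^\top Wy$. We extract it by interpolation at $r+1$ fixed values of $\theta$ in $[0,1]$. Next, for $a,b\in[-1,1]^V$ and $y_\pm=(a\pm b)/2$,

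$$a^\top Wb=y_+^\top Wy_+-y_-^\top Wy_-.$$

Let $\sigma$ and $\sigma'$ assign independent uniform signs to the classes of $\mathcal C$ and $\mathcal Q$, respectively. Then $W'_{uv}=w_{uv}\mathbf E[(1-\sigma_u\sigma_v)\sigma'_u\sigma'_v]$. With $\circ$ denoting the entrywise product,

$$a^\top W'b=\mathbf E\bigl[(\sigma'\circ a)^\top W(\sigma'\circ b)-(\sigma\circ\sigma'\circ a)^\top W(\sigma\circ\sigma'\circ b)\bigr],$$

$$a^\top L'x=(a\circ x)^\top W'\mathbf 1-a^\top W'x.$$

So both $a^\top W'\mathbf 1$ and $a^\top L'x$ have unbiased estimates that use $O_r(1)$ calls and are bounded by $O_r(1)$.

Let $q\in\mathbb R^m$ be the desired vector. Draw uniform $z\in\{\pm1\}^m$ and take $a=\sum_iz_i\mathbf 1_{B_i}$. The construction gives a bounded $Y$ with $\mathbf E[Y\mid z]=\langle z,q\rangle$, so $\mathbf E[Yz]=q$.

For any $c$, we have $|\langle c,Yz\rangle|\le O_r(1)|\langle c,z\rangle|$, so this variable has sub-Gaussian norm $O_r(\|c\|_2)$. Centering changes that norm by at most a constant factor. Hence $Yz-q$ is $O_r(1)$-small, and averaging $O_r(1+\eta^{-2})$ independent estimates proves the claim. ∎

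### A.3 Proof of Lemma 3

The algorithm computes at most $\ell^3\tau=\ell^{11}$ products. Applying Lemma 2 to $x/\ell$, each costs $O_r(1+\tau^2\ell^4/\beta^2)=O_r(\ell^{48}/\varepsilon^2)$ calls. This proves the bound on the number of calls.

For the analysis, let Sample continue with an exact product whenever it would give up. Step 3 shows that this modification is almost never used.

Put $A_i=I-\frac12D^{-1}L_i$ and $H_i=A_i^\tau$. By (2), $A_i$ has nonnegative entries and unit row sums, and $\mu^\top A_i=\mu^\top$. It is thus a contraction in $\ell_\infty$ and in $\ell_1(\mu)$. The eigenvalues of $D^{-1/2}L_iD^{-1/2}$ lie in $[0,2]$. Finally, $A_i$ fixes every vector that is constant on the parts of $\mathcal P_{i-1}$.

**Step 1: the distribution of a sample.** Condition on the history before a run of Sample$(j)$, so that $\mathcal P_0,\dots,\mathcal P_{j-1}$ are fixed. Define

$$M_{ij}=2^{j-i}H_j\cdots H_{i+1},\qquad x_j^*=\sum_{i=1}^jM_{ij}\xi_i,$$

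with $M_{jj}=I$ and $x_0^*=0$. Let $\rho_j(u,v)$ be the standard deviation of $x_j^*(u)-x_j^*(v)$. For $c_i=M_{ij}^\top(\mathbf 1_u-\mathbf 1_v)$, we have

$$\rho_j(u,v)^2=\sum_{i\le j}c_i^\top\Sigma c_i.\tag{3}$$

Let $e_1,\dots,e_\tau$ be the estimation errors in pass $i$. That pass maps its centered input $x$ to $2H_ix+\xi_i+\zeta_i$, where

$$\zeta_i=-\sum_{s=1}^\tau A_i^{\tau-s}D^{-1}e_s.$$

We can write $A_i^mD^{-1}=D^{-1/2}BD^{-1/2}$ with $B$ symmetric and $\|B\|\le1$. Since $\mu_u\ge\beta$, it follows that

$$\|(A_i^mD^{-1})^\top c\|_2^2\le\beta^{-1}c^\top D^{-1}c.$$

Each $e_s$ is $\beta/(\tau\ell)$-small. Conditioning successively gives

$$\mathbf E\bigl[\exp\langle c,\zeta_i\rangle\mid\text{history before pass }i\bigr]\le\exp\left(\frac{c^\top\Sigma c}{2\ell^2}\right).\tag{4}$$

The same bound holds for the error accumulated after any initial portion of a pass.

Because the partitions are nested, the centering operations change the final output only by a vector that is constant on the parts of $\mathcal P_{j-1}$. For distinct $u,v$ in one such part, (3) and (4) show that the output satisfies

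$$x(u)-x(v)=\rho_j(u,v)\,(\Gamma+Z).\tag{5}$$

Here $\Gamma$ is a standard normal variable determined by the $\xi_i$, and $\mathbf E e^{aZ}\le e^{a^2/(2\ell^2)}$ for all real $a$. We do not need $\Gamma$ and $Z$ to be independent.

Equation (5), with $i$ in place of $j$, also applies after each pass $i<j$. Outside a negligible event, all these representations have $|\Gamma|\le\ell/2$ and $|Z|\le1$.

**Step 2: the parts have small diameter.** Consider the property

$$(I_j)\qquad\rho_j(u,v)\le1\quad\text{whenever $u,v$ lie in the same part of }\mathcal P_j.$$

It holds for $j=0$. Suppose that $u,v$ share a part of $\mathcal P_{j-1}$ and that $\rho_j(u,v)>1$. They stay together only if $|\Gamma+Z|<1$ in all $\ell$ samples. When $|Z|\le1$, this requires $|\Gamma|<2$ for $\ell$ independent standard normal variables, which has probability at most $0.96^\ell$. Thus all the $(I_j)$ hold outside a negligible event.

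**Step 3: the algorithm does not give up.** By $(I_{i-1})$ and (5), the centered input of pass $i$ has $\ell_\infty$ norm at most $\ell/2+1$. Exact diffusion does not increase this norm. Since $\Sigma_{uu}\le1$, (4) shows that the accumulated error is at most 1 in every coordinate and at every step, outside a negligible event. So $\|x\|_\infty\le\ell/2+2\le\ell$ whenever a product is requested.

**Step 4: proof of (i).** Fix a history in which $(I_{j-1})$ holds. Center $x_{j-1}^*$ in each part of $\mathcal P_{j-1}$ as in Sample, obtaining $\bar x$. Then $\mathbf E[\bar x^\top D\bar x]\le\mu(U)$. Moreover, $x_j^*$ differs from $2H_j\bar x+\xi_j$ by a vector in the kernel of $L_j$.

For $\theta\in[0,2]$, we have $\theta(1-\theta/2)^{2\tau}\le\theta e^{-\theta\tau}\le1/(e\tau)$. Write $G_{uv}$ for the edge weights of $G$, and sum over the edges inside parts of $\mathcal P_{j-1}$:

$$\sum G_{uv}\rho_j(u,v)^2=4\,\mathbf E[\bar x^\top H_j^\top L_jH_j\bar x]+\mathrm{tr}(L_j\Sigma)\le\left(\frac4e+1\right)\frac{\mu(U)}\tau\le\frac{3\mu(U)}\tau.$$

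The total edge weight is at most $\mu(U)/2$. By Cauchy–Schwarz, $\sum G_{uv}\rho_j(u,v)\le2\mu(U)/\ell^4$.

One randomly shifted grid separates $u$ and $v$ with probability at most $\mathbf E|x(u)-x(v)|\le2\rho_j(u,v)$. The $\ell$ grids of stage $j$ therefore remove expected weight at most $4\mu(U)/\ell^3$. Summing over the stages for which $(I_{j-1})$ holds gives at most $4\mu(U)/\ell^2$. Markov's inequality and Step 2 prove (i) with probability $1-O(\ell^{-2})$.

**Step 5: proof of (ii).** Put $H=H_\ell\cdots H_2$ and $h=H\mathbf 1_X$. Let $u,v$ share a part of $\mathcal P_\ell$. By $(I_\ell)$ and the term $i=1$ of (3),

$$4^{\ell-1}\,\frac\beta\tau\sum_{a\in U}\frac{(H_{ua}-H_{va})^2}{\mu_a}\le1.$$

Cauchy–Schwarz, (2) and the choice of $\ell$ give

$$|h(u)-h(v)|\le2^{1-\ell}\sqrt{\tau\mu(U)/\beta}\le2^{1-\ell}\sqrt{10r^2\ell^{22}/\varepsilon}\le\tfrac12.$$

On each part $P$, therefore, either $h\le3/4$ throughout or $h\ge1/4$ throughout. In both cases,

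$$\min\{\mu(P\cap X),\mu(P\setminus X)\}\le4\sum_{u\in P}\mu_u|h(u)-\mathbf 1_X(u)|.\tag{6}$$

The matrix $H$ is a product of at most $\ell\tau$ matrices $A_i$. Each is an $\ell_1(\mu)$ contraction and satisfies

$$\|(A_i-I)\mathbf 1_X\|_{\ell_1(\mu)}=\tfrac12\|L_i\mathbf 1_X\|_1\le\mathrm{cut}_G(X).$$

Telescoping gives $\|h-\mathbf 1_X\|_{\ell_1(\mu)}\le\ell^9\,\mathrm{cut}_G(X)$. Summing (6) over the parts proves (ii). ∎

### A.4 Proof of Lemma 4

The bound on the number of calls follows from Lemmas 2 and 3. Let $\omega$ be the total $W$-weight between different components. Consider a round that starts with at most $K$ forest edges crossing $S$. We claim that, with conditional probability $1-O_r(\ell^{-2})$, one of the following occurs:

- the round returns a cut $A$ with $w(A)\le2\Lambda$; or
- it at least halves $\omega$, and adds at most $\ell^{13}$ edges crossing $S$.

**The blocks.** Outside a negligible event, each dyadic estimate has error at most $\beta/\ell$. Then $|\hat d(I)-d(I)|\le\beta$ for all intervals $I$. For a component $A$ we have $d(A)=w(A)$. A cut returned in Step 3 thus has weight at most $\Lambda+2\beta\le2\Lambda$. If none is returned, every component has $d(A)>\Lambda$.

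After Step 4, every block with more than one vertex has $d(u)\le3\beta$. Any two adjacent blocks of a component have total degree greater than $\beta$. A component $A$ therefore has at most $1+2d(A)/\beta\le3d(A)/\beta$ blocks. Since $d(u)+\beta\le\mu_u\le d(u)+3\beta$ and $d(V)=2\omega$, we obtain

$$N\Lambda\le\mu(U)\le20\,\omega\le10r^2.\tag{7}$$

Thus (2) holds. Condition on the conclusions of Lemma 3.

**Progress.** Let $q_i$ be the probability that a fresh pair in Step 6 joins different trees, given the first $i$ draws. The sequence $q_i$ is nonincreasing, and at most $N-1$ edges are added. With $m=N\ell^2$,

$$m\,\mathbf E[q_m]\le\sum_{i<m}\mathbf E[q_i]\le N.$$

Hence $q_m\le1/80$ except with probability at most $80/\ell^2$.

In each part $P$, group the blocks by their new tree, and let $P^*$ be a group of largest $\mu$-weight. Two independent $\mu$-draws from $P$ lie in the same group with probability at most $\mu(P^*)/\mu(P)$. Therefore

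$$\sum_P\mu(P\setminus P^*)\le q_m\,\mu(U).$$

An edge between two new trees either joins different parts or has an end in some $P\setminus P^*$. By Lemma 3(i) and (7), the new value of $\omega$ is at most $\mu(U)/80+\mu(U)/80\le\omega/2$.

**Crossings.** Let $X$ be the set of blocks whose first vertex lies in $S$. At most $2K$ blocks are split by $S$, and each of them has degree at most $3\beta$. Every edge counted by $\mathrm{cut}_G(X)$ either crosses $S$ or touches a split block. Thus

$$\mathrm{cut}_G(X)\le w(S)+6K\beta\le(\kappa+6)\Lambda.$$

A new edge crosses $S$ exactly when $X$ separates its two blocks. By Lemma 3(ii) and (7), a drawn pair is separated with probability

$$\sum_P\frac{2\mu(P\cap X)\,\mu(P\setminus X)}{\mu(U)\,\mu(P)}\le\frac{8\ell^9\,\mathrm{cut}_G(X)}{\mu(U)}\le\frac{8(\kappa+6)\ell^9}{N}.$$

The expected number of new crossing edges is $O_r(\ell^{11})$. By Markov's inequality, it exceeds $\ell^{13}$ with probability $O_r(\ell^{-2})$. This proves the claim.

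**Conclusion.** With probability $1-O_r(1/\ell)\ge3/4$, the claim holds in each of the at most $\ell$ rounds. The number of crossings then never exceeds $\ell\cdot\ell^{13}=K$. Initially $\omega\le r^2/2$, and a round that passes Step 3 has $\omega>\Lambda\ge\varepsilon$. The algorithm therefore finishes within $\ell$ rounds. ∎

### A.5 Proof of Lemma 5

Order $V$ by a depth-first preorder of the tree. Let $\mathrm{alt}(X)$ count the consecutive pairs separated by $X$. Call a cut *simple* if $\mathrm{alt}(X)\le2K$. Then $S$ is simple, and every simple cut is a disjoint union of at most $m=2K\ell$ dyadic intervals.

**Expansion.** For a family $\mathcal I$ of disjoint dyadic intervals and $g\in\mathcal S_r$, define

$$\alpha_g(\mathcal I)=\sum_{\mathcal J\subseteq\mathcal I}(-1)^{|\mathcal I\setminus\mathcal J|}\,g\Bigl(\bigcup_{I\in\mathcal J}I\Bigr).$$

This vanishes when $\mathcal I$ is empty. It also vanishes when $|\mathcal I|>r$, since each term of $g$ then misses one of the intervals. By Möbius inversion, the value of $g$ on a simple cut is a sum of at most $m^r$ numbers $\alpha_g(\mathcal I)$ with $1\le|\mathcal I|\le r$.

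**Estimation.** Fix a set of at most $r$ dyadic levels. Give each interval $I$ at these levels an independent Bernoulli$(p)$ variable $s_I$, and query the union of the intervals with $s_I=1$.

Membership of a vertex in this union is a polynomial of degree at most $r$ in $s$. So the value of $f$ on the union is a multilinear polynomial $\Phi(s)$ of degree at most $r^2$. For any family $\mathcal I$ of at most $r$ disjoint intervals from these levels,

$$\mathbf E\Bigl[\Phi(s)\prod_{I\in\mathcal I}\frac{s_I-p}{p(1-p)}\Bigr]=(\partial_{\mathcal I}\Phi)(p\mathbf 1),$$

where $\partial_{\mathcal I}$ is the mixed partial derivative. The right side is a polynomial in $p$ of degree at most $r^2$, and its value at $0$ is $\alpha_f(\mathcal I)$.

Extrapolate to $0$ from $r^2+1$ fixed values of $p$ in $[1/4,3/4]$. The same $r^2+1$ calls then give, for every such $\mathcal I$, an unbiased estimate of $\alpha_f(\mathcal I)$ that is bounded by $O_r(1)$.

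Put $\eta=\varepsilon/(2m^r)$, and repeat this experiment $O_r(\ell/\eta^2)$ times for each of the at most $\ell^r$ choices of levels. This uses $O_r(\ell^{31r+1}/\varepsilon^2)$ calls. By Hoeffding's inequality, all the $n^{O(r)}$ estimates $\hat\alpha(\mathcal I)$ have error at most $\eta$, outside a negligible event.

Find $\tilde f\in\mathcal S_r$ with $|\alpha_{\tilde f}(\mathcal I)-\hat\alpha(\mathcal I)|\le\eta$ for all these families. This is a linear program of size $n^{O(r)}$ in the values of the terms, and $f$ is a feasible solution. Consequently,

$$|\tilde f(X)-f(X)|\le\varepsilon\quad\text{for every simple cut }X.\tag{8}$$

**Minimization.** We use the following known fact [13, 18]. For fixed $a\ge1$, a connected graph with nonnegative weights has $n^{O(a)}$ cuts within a factor $a$ of its minimum cut, and they can be listed in polynomial time.

For every $\theta=2^i\varepsilon\le2$ with $i\ge0$, put

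$$g_\theta=\frac{\tilde f}{\theta}+\frac{\mathrm{alt}}{2K}.$$

Since $\mathrm{alt}$ is the cut function of a path, $g_\theta$ belongs to $\mathcal S_r$ and its graph is connected. By Lemma 1 and the fact above, we can list all cuts whose $g_\theta$-value is at most three times the minimum over cuts. Among all the simple cuts listed, output one that minimizes $\tilde f$. If the linear program is infeasible or no simple cut is listed, output any singleton.

Consider the largest $\theta\le\max\{\tilde f(S),\varepsilon\}$. Then $g_\theta(S)\le3$. If every cut has $g_\theta$-value at least 1, then $S$ is listed. Otherwise, a minimum cut of $g_\theta$ is listed, is simple, and has $\tilde f$-value less than $\theta\le\tilde f(S)+\varepsilon$. In both cases $\tilde f(\hat X)\le\tilde f(S)+\varepsilon$, and (8) gives $f(\hat X)\le f(S)+3\varepsilon$. ∎
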